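# Noisy Early Stopping Is Asymptotically Optimal for Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Early Stopping (NES) keeps the checkpoint with the highest accuracy on a noisily labelled validation set. Toner and Storkey (2024) found that it nearly matches clean early stopping even under asymmetric noise, where noisy accuracy can misrank classifiers, and they left the reason open. We prove that this happens for ReLU networks of any depth, trained with squared loss in the kernel regime. The noise may be unknown, instance-dependent and strongly asymmetric, provided it preserves the dominant class. The clean error of NES, divided by the best clean error on the trajectory after a fixed burn-in, converges to one. The cause is a sharp threshold in training time, set by a large-deviation rate, at which overfitting begins. We determine this time and the best clean error, including their leading constants. We also prove that stopping on noisy validation *loss* is worse by an unbounded factor.

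## 1 Introduction

### 1.1 Context and Problem Statement

A network trained on noisy labels usually has to be stopped early, and the labels available for choosing when to stop are often equally noisy. Under uniform symmetric noise this is harmless, because noisy accuracy is an increasing affine function of clean accuracy. Toner and Storkey (2024) showed that no other noise model preserves every ranking of classifiers. Yet in their experiments the two accuracies peaked together for neural networks under a range of asymmetric noise models. For decision trees they did not.

An explanation must therefore use the training dynamics. It must also go beyond convergence rates, since the clean risk and the excess noisy risk are comparable up to a constant factor. That constant is the quantity in question.

**Scope.** We study wide networks in the kernel regime, with squared loss, random inputs on a manifold of any fixed dimension, and any number of classes.

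**Contributions.**

1. The clean risk of NES is $1+o_P(1)$ times the best on the trajectory (Theorem 4.1). This holds with a finite validation set.
2. We give exact first-order asymptotics for the best clean risk and the optimal stopping time. Overshooting this time by any fixed percentage multiplies the error by a power of the sample size.
3. Stopping at the smallest noisy validation loss gives a risk ratio that tends to infinity (Theorem 4.2).

### 1.2 Paper Outline

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 states three facts about the risk curves and the theorems that follow from them. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background

### 2.1 Notation and Terminology

**Domains.** Let $M$ be a smooth, compact, connected $d$-dimensional submanifold of Euclidean space, without boundary. The input $X$ has a continuous positive density $p$ on $M$. Fix a finite smooth triangulation of $M$. Its open $d$-simplices are called *cells*, and $\Sigma$ is the complement of their union. The clean label $y(x)\in\{1,\dots,c\}$ is constant on each cell. Class boundaries may thus be curved and may have corners and junctions.

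**Label Noise.** The noisy label $\widetilde Y$ has conditional probabilities $m_j(x)=\mathbb P(\widetilde Y=j\mid X=x)$. The vector $m$ is $\alpha$-Hölder on each cell for some $\alpha\in(0,1]$, and it may jump between cells. At an interior point $z$ of a face of $\Sigma$, we write $y^\pm$ and $m^\pm$ for the values on the two sides. The *gap* of label $j$ is
$$\gamma_j(x)=m_{y(x)}(x)-m_j(x).$$

**Training.** Given $n$ independent examples $(X_i,\widetilde Y_i)$, an infinitely wide network with tangent kernel $K$ and zero initial output follows (Jacot et al., 2018)
$$\partial_t f_t(x)=\frac1n\sum_{i=1}^nK(x,X_i)\big(e_{\widetilde Y_i}-f_t(X_i)\big),\qquad f_0=0. \tag{1}$$
A *trajectory* is any family $\hat f_t$ such that, for a constant $C_0$ and uniformly in $t\ge1$,
$$\|\hat f_t-f_t\|_\infty\le C_0t^{-1/2}+o_P(1). \tag{2}$$
This includes kernel gradient descent with a fixed step size, and sufficiently wide finite networks (Section A.1).

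**Noisy and Clean Risk.** Let $\hat y_t(x)$ be a largest coordinate of $\hat f_t(x)$. Conditionally on training, put
$$R(t)=\mathbb P\big(\hat y_t(X)\ne y(X)\big),\qquad D(t)=\mathbb P\big(\hat y_t(X)\ne\widetilde Y\big)-\mathbb P\big(y(X)\ne\widetilde Y\big)=\mathbb E\,\gamma_{\hat y_t(X)}(X).$$
Maximising noisy accuracy is the same as minimising $D$.

**Scales.** Throughout,
$$h=h(t)=t^{-1/(d+1)},\qquad k=nh^d,\qquad r_n=(\log n/n)^{1/d}.$$
We will see that $h$ is the spatial resolution of the network at time $t$, so that $k$ measures how many labels it averages. Let $R_L(t)$ and $D_L(t)$ be the contributions to $R(t)$ and $D(t)$ from inputs within distance $Lh$ of $\Sigma$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Noisy Early Stopping

Fix a burn-in time $T_0$. We call $\tau\ge T_0$ an *NES time* in either of two cases.

- **Unlimited validation data.** $D(\tau)\le(1+o_P(1))\inf_{t\ge T_0}D(t)$.
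- **Finite validation data.** Checkpoints are saved at a fixed spacing in $[T_0,N_n]$, and $\tau$ maximises accuracy on $n_{\rm val}$ independent noisy examples. We require $N_n\ge t_*$, where $t_*$ is defined in (3), and $n_{\rm val}\,r_n/\log N_n\to\infty$.

If $d\ge2$ and $N_n$ is polynomial in $n$, holding out any fixed fraction of the data is enough.

### 2.3 Assumptions and Problem Statement

1. **Kernel.** $K(x,x')=\kappa(|x-x'|)$, where $\kappa$ is smooth on the closed range of distances and $\kappa'(0)<0$. Also $\iint K\,d\sigma\,d\sigma>0$ for every nonzero finite signed measure $\sigma$. We rescale time so that $-\kappa'(0)\,2^d\pi^{(d-1)/2}\,\Gamma(\tfrac{d+1}2)=1$.
2. **Class-preserving noise.** There is $\gamma>0$ with $\gamma_j(x)\ge\gamma$ for all $x\notin\Sigma$ and $j\ne y(x)$.
3. **Asymmetry.** At some interior point of a face with $y^+=a\ne b=y^-$, we have $m^+_a-m^+_b\ne m^-_b-m^-_a$.

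Assumption 1 holds for fully connected ReLU networks of any depth with unit-norm inputs and a first-layer bias. For class-conditional noise $T_{ij}=\mathbb P(\widetilde Y=i\mid y=j)$, Assumption 3 says that $T_{aa}-T_{ba}\ne T_{bb}-T_{ab}$ for at least one pair of touching classes.

**Problem Statement:** Under these assumptions, find the limit of $R(\tau)/\inf_{t\ge T_0}R(t)$.

## 3 Related Work

**Noisy and Clean 0-1 Risk.** The affine identity for symmetric noise appears in Ghosh et al. (2017). Chen et al. (2021) justify noisy validation through the inequality $R\le D/\gamma$. Cannings et al. (2020) and Zhu et al. (2024) give comparisons for instance-dependent noise. Applied to checkpoint selection, these comparisons and the bounds of Toner and Storkey (2024) lose a noise-dependent factor. Toner and Storkey also show that NES is exact if all types of error are minimised at the same epoch, and they examine this hypothesis experimentally. We make no hypothesis on the shape of the risk curves.

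**Early Stopping.** Yao et al. (2007), Raskutti et al. (2014) and Li et al. (2024) obtain rates for early-stopped kernel methods and wide networks. Li et al. (2020) prove robustness to corrupted labels on clustered data. Buna et al. (2026) obtain minimax 0-1 rates at an oracle stopping time for Gaussian mixtures. Boncoraglio and Zdeborová (2026) derive exact high-dimensional learning curves when some labels are uniformly random, again with oracle stopping. These works do not compare the noisy and clean optima under asymmetric noise.

**Techniques.** Our proofs draw on several established ideas.

- Under a margin condition, variance contributes exponentially little to classification error (Audibert and Tsybakov, 2007; Pillaud-Vivien et al., 2018). Squared and 0-1 loss can therefore prefer different amounts of smoothing (Friedman, 1997).
- Our threshold resembles the Erdős–Rényi (1970) law for averages over windows of logarithmic length.
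- Equivalent kernels go back to Silverman (1984). Hangelbroek et al. (2010) prove localisation for interpolation on manifolds. Our weighted estimate follows the method of Combes and Thomas (1973).
- Bietti and Bach (2021) describe the Sobolev structure of ReLU tangent kernels.
- Rakhlin and Zhai (2019) use bump interpolants to study overfitting in fixed dimension.

## 4 The Noisy and Clean 0-1 Risk During Training

Assumptions 1–3 hold from now on. Two constants in $(0,\infty)$ govern the curves. The *boundary constant* $A$ is the explicit integral (10). The *overfitting rate* $I$, defined in (12), is the least entropy cost of a local arrangement of inputs and labels that makes the network err inside a cell. Set
$$h_*=\Big(\frac{\log n}{dIn}\Big)^{1/d},\qquad t_*=h_*^{-(d+1)}. \tag{3}$$

### 4.1 Before and After the Threshold

**Fact 1:** There are positive constants $A^\eta,L_0,T_0$ with the following properties. For every $L\ge L_0$ and $\delta>0$,
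$$R_L(t)/h\to A,\qquad D_L(t)/h\to A^\eta$$
in probability, uniformly over $t\ge\log n$ with $h\ge\delta r_n$. Moreover, w.h.p. $R(t)\ge1/\log n$ for all $t\in[T_0,\log n]$.

**Fact 2:** If $t_n$ is deterministic and $t_n/t_*\to a\in(0,1)$, then $R(t_n)-R_L(t_n)=o_P(h_*)$ for some $L\ge L_0$.

**Fact 3:** For every $\varepsilon>0$ there is $b>0$ such that w.h.p. $R(t)\ge n^bh_*$ for all $t\ge(1+\varepsilon)t_*$.

Shortly before $t_*$, almost all errors lie in a thin layer along the cell boundaries. Training shrinks this layer without changing its composition, so the two risks fall in proportion. After $t_*$, errors inside the cells overwhelm the layer. Noisy accuracy reweights errors by bounded factors, which cannot move so abrupt a transition.

### 4.2 Optimality of NES

**Theorem 4.1.** *For every trajectory there is a constant $T_0$, independent of $n$, such that every NES time $\tau$ satisfies, in probability,*
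$$\frac{R(\tau)}{\inf_{t\ge T_0}R(t)}\to1,\qquad\frac{\tau}{t_*}\to1,\qquad\frac{R(\tau)}{h_*}\to A.$$

**Theorem 4.2.** *Take $\hat f_t=f_t$. Suppose that $\tau'\ge T_0$ minimises the excess noisy squared loss*
$$Q(t)=\mathbb E|f_t(X)-e_{\widetilde Y}|^2-\mathbb E|m(X)-e_{\widetilde Y}|^2$$
*over $t\ge T_0$, up to a constant factor. Then $R(\tau')/\inf_{t\ge T_0}R(t)\to\infty$ in probability.*

### 4.3 Implications of Findings

**Example: Circular Noise.** Take three classes, with each label moved to the next class with probability $\eta\in(0,1/2)$. For an arbitrary list of classifiers, selection by noisy accuracy can lose a factor $(1-\eta)/(1-2\eta)$. This is $3.625$ at the 42% noise rate of Toner and Storkey's decision-tree example, and it diverges as $\eta\to1/2$. Along the network's trajectory, the factor tends to one for every such $\eta$.

**Binary Labels.** Binary class-conditional noise is either symmetric or satisfies Assumption 3. With unlimited validation data, NES is therefore asymptotically optimal for every class-preserving binary noise matrix.

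## 5 Conclusion

### 5.1 Summary

In this setting, a clean validation set gives no first-order advantage in choosing when to stop. The result depends on monitoring accuracy, and it fails for validation loss.

### 5.2 Limitations and Future Directions

**Model.** The proofs do not cover cross-entropy, feature learning, growing dimension or random clean labels.

**Speed of Convergence.** We give no rate for the ratio. Since $k$ is of order $\log n$ at the threshold, convergence may be slow.

**Balanced Boundaries.** If Assumption 3 fails, $A$ may vanish. Apart from uniform symmetric noise, this case remains open.

**Burn-In.** The constant $T_0$ excludes an early iterate that happens to fit the class boundaries exactly. It can be dropped whenever the earlier checkpoints have clean risk bounded away from zero.

## A Theoretical Proofs

Put $s=(d+1)/2$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, complexified where needed. Distances and balls in $M$ are geodesic. Constants $C$ may change from line to line.

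### A.1 Preliminaries

**ReLU Kernels.** For unit-norm inputs at Euclidean distance $r$, the angle between $(x,1)$ and $(x',1)$ is $\theta_0=2\arcsin(r/\sqrt8)\le\pi/2$. Up to a positive factor, the tangent kernel is given by $K_0=\cos\theta_0$ and
$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad K_{l+1}=\Big(1-\frac{\theta_l}\pi\Big)K_l+\cos\theta_{l+1}.$$
Here $1-\cos\theta_{l+1}$ is $\theta_l^2/2$ times a positive analytic function equal to one at zero. So each $\theta_l$ is smooth in $r$, and $K_l'(0)<0$ for $l\ge1$.

Also, $K_l$ is a non-polynomial power series in $(1+\langle x,x'\rangle)/2$ with nonnegative coefficients. Every power of $\langle x,x'\rangle$ therefore has a positive coefficient. Thus $\iint K\,d\sigma\,d\sigma=0$ forces all moments of $\sigma$ to vanish, which verifies Assumption 1.

**Trajectories.** Consider gradient descent with a fixed step $\epsilon_0\le1/\kappa(0)$. After $j=\lfloor t/\epsilon_0\rfloor$ steps, its $\mathcal H$-distance from $f_t$ is at most
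$$\sup_{0<\lambda\le\kappa(0)}\lambda^{-1/2}\big|e^{-t\lambda}-(1-\epsilon_0\lambda)^j\big|\le Ct^{-1/2},$$
so (2) holds.

Li et al. (2024, Section 3) treat ReLU networks with at least two hidden layers and mirrored initialisation. For a fixed sample, their gradient flow converges in probability to the kernel flow as the width grows, uniformly in time and on bounded sets. Their kernel is a positive multiple of the one above plus a positive constant. One such network per class satisfies (2) if the width grows fast enough with $n$.

**The Inverse Kernel.** In local coordinates, the singularity of $K$ expands in homogeneous terms, starting with $\kappa'(0)|x-x'|$. So $K$ is a classical elliptic pseudodifferential operator with principal symbol $|\xi|^{-2s}$. It is self-adjoint and injective. Its inverse $\mathcal L$ is therefore a classical pseudodifferential operator with principal symbol $|\xi|^{2s}$. We use three standard consequences (Taylor, 2011, Chapter 7; Shubin, 2001, Chapter I).

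- **(K1)** $\langle u,v\rangle_{\mathcal H}=\int(\mathcal Lu)\bar v$, and $\mathcal H=H^s(M)$ with equivalent norms.
- **(K2)** Off the diagonal, $|\mathcal L(x,x')|\le C\operatorname{dist}(x,x')^{-2d-1}$.
- **(K3)** For $\psi\in C_c^\infty(\mathbb R^d)$, define $\psi_h(\exp_x(hv))=\psi(v)$. Then $h^{2s}(\mathcal L\psi_h)(\exp_x(hv))\to(-\Delta)^s\psi(v)$ as $h\to0$, uniformly in $x$ and locally uniformly in $v$.

**Sobolev Norms at a Scale.** Put $\|u\|_r^2=\|u\|_{L^2}^2+r^{2s}\|u\|_{H^s}^2$. Let $B_a$ be balls of radius comparable to $r$ with bounded overlap. Let $\psi_a$ be supported in $B_a$, with $|\nabla^j\psi_a|\le C_jr^{-j}$. For small $r$,
$$\sum_a\|\psi_au\|_r^2\le C\|u\|_r^2,\qquad\sum_ar^d\Big(\sup_{B_a}|u|^2+r[u]^2_{C^{1/2}(B_a)}\Big)\le C\|u\|_r^2. \tag{4}$$
The first bound follows from the Leibniz rule and interpolation. The second follows from the first and the embedding $H^s(\mathbb R^d)\subset C^{1/2}$.

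**Regular Samples.** Call a measure $\mu$ *$(\Lambda,h)$-regular* if
$$\Lambda^{-1}r^d\le\mu(B(x,r))\le\Lambda r^d\qquad\text{for all $x$ and }\Lambda h\le r\le\operatorname{diam}M.$$
By Chernoff's bound and a union bound over nets, for each $\delta>0$ there is $\Lambda$ such that w.h.p. the empirical input measure is $(\Lambda,h)$-regular for all $h\ge\delta r_n$. A measure on $\mathbb R^d$ is *regular* if it satisfies the same bounds for some $\Lambda$ and all $r\ge\Lambda$.

For $(\Lambda,h)$-regular $\mu$ and small $h$,
$$\|u\|_{L^2(\mu)}^2+h^{2s}\|u\|_{\mathcal H}^2\asymp_\Lambda\|u\|_h^2. \tag{5}$$
The upper bound follows from (4). For the lower bound, cover $M$ by balls of radius $r=\Lambda h$ with bounded overlap. On each ball, $|u|^2$ is at most twice its $\mu$-average plus twice the squared oscillation of $u$. Applying (4) at a scale $r'\ge r$ gives
$$\|u\|_{L^2}^2\le C\Lambda\|u\|_{L^2(\mu)}^2+C(r/r')\|u\|_{r'}^2.$$
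Take $r'=2Cr$ and absorb the $L^2$ part of the last term.

### A.2 The Local Limit of Training

For an input measure $\mu$, define $S$ on $\mathcal H$ by $\langle Su,v\rangle_{\mathcal H}=\int u\bar v\,d\mu$. Let $W_{x,h}=h^dg_t(S)K(x,\cdot)$, where $g_t(\lambda)=(1-e^{-t\lambda})/\lambda$. For the empirical measure, solving (1) gives
$$f_t(x)=\frac1k\sum_iW_{x,h}(X_i)\,e_{\widetilde Y_i}.$$

Let $\mathcal C$ be the upward-oriented contour formed by the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1$, and the unit arc through $1$. By the residue theorem,
$$W_{x,h}=\frac1{2\pi i}\int_{\mathcal C}\frac{e^\zeta}\zeta\,G_\zeta\,d\zeta,\qquad G_\zeta=h^d(S+\zeta h^{2s})^{-1}K(x,\cdot). \tag{6}$$
The function $G_\zeta$ satisfies, for all $v\in\mathcal H$,
$$E(G_\zeta,v):=\int G_\zeta\bar v\,d\mu+\zeta h^{2s}\langle G_\zeta,v\rangle_{\mathcal H}=h^d\bar v(x). \tag{7}$$

**Lemma A.1.** *If $\mu$ is $(\Lambda,h)$-regular and $h\le h_0(\Lambda)$, then*
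$$h^{-d}\int\Big(1+\frac{\operatorname{dist}(x,\cdot)}h\Big)^{2d}|W_{x,h}|^2\,d\mu\le C_\Lambda,\qquad\Big|h^{-d}\int W_{x,h}\,d\mu-1\Big|\le C_\Lambda h^{1/2}.$$

*Proof.* Write $G=G_\zeta$. Since $|\arg\zeta|\le3\pi/4$ and $|\zeta|\ge1$, (5) gives the coercivity bound $|E(u,u)|\ge C^{-1}\|u\|_h^2$. Testing (7) with $G$ and using (4) yields
$$\|G\|_h\le Ch^{d/2}. \tag{8}$$
Testing with the constant $1$ then gives $|h^{-d}\int G\,d\mu-1|\le C|\zeta|h^{1/2}$. The second claim follows from (6).

For the first claim, take a maximal $h$-separated set $\{x_a\}$. Take a smooth partition of unity $\varphi_a$ at scale $h$, with $\varphi_a$ supported in $B(x_a,2h)$. Put $G_a=\varphi_aG$ and $d_{ab}=\operatorname{dist}(x_a,x_b)/h$. Using (5) for nearby pairs and (K2) for the others,
$$|E(G_a,G_b)|\le C|\zeta|(1+d_{ab})^{-2d-1}\|G_a\|_h\|G_b\|_h.$$
For $\ell\ge1$, define
$$\omega_a=\Big(1+\frac{\operatorname{dist}(x,x_a)}{\ell h}\Big)^d,\qquad\omega=\sum_a\omega_a\varphi_a,\qquad N^2=\sum_a\omega_a^2\|G_a\|_h^2.$$
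Applying (4) to the cutoffs $\omega_a\varphi_a/\omega$ shows that $N^2\le C\|\omega G\|_h^2$, uniformly in $\ell$. Also $|1-\omega_b/\omega_a|\le\ell^{-1}(1+d_{ab})^d$ and $\sum_b(1+d_{ab})^{-d-1}\le C$. Schur's test gives
$$\Big|E(\omega G,\omega G)-E\Big(G,\sum_b\omega_b^2G_b\Big)\Big|=\Big|\sum_{a,b}\omega_a\omega_b\Big(1-\frac{\omega_b}{\omega_a}\Big)E(G_a,G_b)\Big|\le\frac{C|\zeta|}\ell N^2.$$
By (7) and (4), $|E(G,\sum_b\omega_b^2G_b)|\le Ch^{d/2}N$. Coercivity now yields
$$N^2\le Ch^{d/2}N+C|\zeta|\ell^{-1}N^2.$$
Choose $\ell=2C|\zeta|$. Then $N\le2Ch^{d/2}$, and so
$$\sum_a\big(1+\operatorname{dist}(x,x_a)/h\big)^{2d}\|G_a\|_h^2\le C|\zeta|^{2d}h^d.$$
Apply (5) to each $G_a$ and integrate in (6), where $e^\zeta$ decays exponentially. ∎

By Cauchy–Schwarz and regularity, for every $L\ge0$,
$$h^{-d}\int_{\operatorname{dist}(x,\cdot)\ge Lh}|W_{x,h}|\,d\mu\le C_\Lambda(1+L)^{-d/2}. \tag{9}$$

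**Patterns.** Fix $r_0$ below the injectivity radius, and identify tangent spaces with $\mathbb R^d$ by any measurable choice of orthonormal frames. The *pattern* of the sample at $x$ is
$$q_{x,h}=\frac1k\sum_{i:\,X_i\in B(x,r_0)}\delta_{(h^{-1}\exp_x^{-1}X_i,\ \widetilde Y_i)}.$$
This is a measure on $\mathbb R^d\times\{1,\dots,c\}$. We give such measures the vague topology, metrised by countably many smooth test functions.

**Lemma A.2.** *Each regular measure $\nu$ on $\mathbb R^d$ has a continuous function $W^\nu$ satisfying*
$$\int(1+|v|)^{2d}|W^\nu|^2\,d\nu\le C_\Lambda,\qquad\int W^\nu\,d\nu=1,$$
*with the following property. For $q=(q_1,\dots,q_c)$ with $\sum_jq_j=\nu$, put $F_j(q)=\int W^\nu\,dq_j$. Along any sequence of points $x$ and $(\Lambda',h)$-regular samples, with $\Lambda'$ fixed, $h\to0$ and $q_{x,h}\to q$, we have $f_t(x)\to F(q)$.*

*Proof.* Consider any sequence of regular input measures whose rescalings converge vaguely to $\nu$. The limit is necessarily regular. By (8) and (4), the functions $v\mapsto G_\zeta(\exp_x(hv))$ are uniformly bounded and equicontinuous. Every subsequential limit $G$ lies in $H^s(\mathbb R^d)$, by (8) and weak lower semicontinuity.

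Test (7) with $\psi_h$ and divide by $h^d$. Use (K3) near $x$, and (K2) to dominate the tail. In the limit,
$$\int G\bar\psi\,d\nu+\zeta\int G\,\overline{(-\Delta)^s\psi}\,dv=\bar\psi(0).$$
This identity extends to $\psi\in H^s$ by density and the regularity of $\nu$. It has at most one solution in $H^s$: testing the difference of two solutions against itself shows that its homogeneous $H^s$ seminorm is zero. Hence the whole sequence converges locally uniformly to a function $G^\nu_\zeta$.

Define $W^\nu$ from $G^\nu_\zeta$ by the integral in (6). The rescaled $W_{x,h}$ converge to it locally uniformly, by dominated convergence. Lemma A.1 and (9) now give all the claims for this $\nu$.

Finally, every regular $\nu$ arises as such a limit. Place a copy of $\nu$, shrunk to scale $h$ and multiplied by $h^d$, inside $B(x,r_0)$, and use the volume measure outside. ∎

For $\nu=p_0\,dv$, the Fourier transform of $G_\zeta^\nu$ is $(p_0+\zeta|\xi|^{2s})^{-1}$. That of $p_0W^\nu$ is therefore $1-\exp(-p_0|\xi|^{-2s})$.

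### A.3 Fact 1: The Boundary Layer

Define
$$w(u)=\frac1\pi\int_0^\infty\big(1-e^{-\xi^{-(d+1)}}\big)\cos(u\xi)\,d\xi,\qquad\Psi(u)=\int_{-\infty}^uw.$$
The function $w$ is the one-dimensional marginal of $W^{dv}$. So it is even and integrable, and $\Psi$ takes the values $0,\frac12,1$ at $-\infty,0,\infty$.

Write the cosine as the real part of $e^{iu\xi}$, and rotate the ray of integration by a positive angle below $\pi/(2d+2)$. This shows that $w$ is analytic for $u>0$. Since $w$ is even and not identically zero, every level set of $\Psi$ is countable.

For $z$ interior to a face, put $P_z(u)=m^-+\Psi(u)(m^+-m^-)$. Let $j_z(u)$ be a largest coordinate of $P_z(u)$. With $\pm$ denoting the sign of $u$, and $dz$ surface measure, set
$$A=\int_\Sigma p(z)^{\frac d{d+1}}\int_{\mathbb R}\mathbf 1\{j_z(u)\ne y^\pm\}\,du\,dz. \tag{10}$$
Define $A^\eta$ in the same way, with the gap $m^\pm_{y^\pm}-m^\pm_{j_z(u)}$ in place of the indicator.

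Ties do not affect these integrals. Outside a countable set of $u$, two labels can tie only if their probabilities agree on both sides of the face. Both labels are then wrong and have the same gap.

By Assumption 2, both integrands vanish for large $|u|$, uniformly in $z$. Near the point in Assumption 3, coordinates $a$ and $b$ of $P_z(0)=(m^++m^-)/2$ differ. So the true label loses strictly for small $u$ on one side. Thus $A$ and $A^\eta$ are positive and finite.

*Proof of Fact 1.* Fix $z$, with unit normal $\mathbf n$ pointing to the $+$ side. As $h\to0$, $\mathbb Eq_{z,h}$ tends to the pattern $q^z$ with density $p(z)m^\pm$ on the two half-spaces.

For a smooth compactly supported test function $\varphi$, let $V(h)=\int\varphi\,d(q_{z,h}-\mathbb Eq_{z,h})$. Its variance is at most $C/(nh^d)$. The same holds for $hV'(h)$, which has the same form with test function $-d\,\varphi-v\cdot\nabla\varphi$. Integrating $V'$ gives
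$$\mathbb E\sup_{\delta r_n\le h\le1}|V(h)|\le C(\delta^d\log n)^{-1/2}\to0. \tag{11}$$
So $q_{z,h}\to q^z$ in probability, uniformly over $t\ge\log n$ with $h\ge\delta r_n$.

Moving the centre by $O(h)$ translates the limiting pattern. Lemma A.2 and (2) therefore give, for each $u$ and uniformly over the same times,
$$\hat f_t\big(\exp_z(hu\mathbf n)\big)\to P_z\big(p(z)^{1/(d+1)}u\big)\quad\text{in probability.}$$
By the discussion of ties, the error indicator and the gap also converge, for almost every $u$.

Up to volume $o(h)$, the layer of width $Lh$ is parametrised by $(z,u)\in\Sigma\times[-L,L]$, with volume element $(1+o(1))h\,du\,dz$. Take the supremum over time inside the integral and apply dominated convergence. For large $L$, this proves both limits.

For the last assertion, fix $z$ and $u\ne0$ at which the limiting score makes a strict error. By Lemma A.2, there are $\beta,h_0>0$ and a neighbourhood $U$ of $q^z$ with this property: for regular samples with $h\le h_0$ and $q_{z,h}\in U$, the true label loses by at least $\beta$ throughout $B(\exp_z(hu\mathbf n),\beta h)$. Otherwise a sequence of counterexamples would contradict the lemma.

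After decreasing $h_0$, (11) shows that w.h.p. $q_{z,h}\in U$ for all $h\in[r_n,h_0]$. Choose $T_0\ge1$ with $h(T_0)\le h_0$ and $C_0T_0^{-1/2}<\beta/4$. Then w.h.p. $R(t)\ge C^{-1}h^d\ge1/\log n$ on $[T_0,\log n]$. ∎

### A.4 Fact 2: Errors Inside the Cells

A *site* is a cell together with a point $x$ of its closure. It carries that cell's values of $y$ and $m(x)$. Let $\lambda_x$ be the pattern with components $p(x)m_j(x)\,dv$. The *cost* of a pattern is
$$J_x(q)=\int(\varrho\log\varrho-\varrho+1)\,d\lambda_x,\qquad\varrho=\frac{dq}{d\lambda_x},$$
and $J_x(q)=\infty$ if there is no density.

By Jensen's inequality, a ball of radius $r$ with less than half or more than twice its $\lambda_x$-mass costs at least $r^d/C$. So a pattern of finite cost has a regular input measure, with $\Lambda$ controlled by the cost. We may therefore define
$$I=\inf\Big\{J_x(q):\ x\text{ a site},\ J_x(q)<\infty,\ F_y(q)\le\max_{j\ne y}F_j(q)\Big\}. \tag{12}$$

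**Lemma A.3.** *We have $0<I<\infty$. The infimum is unchanged if the last inequality in (12) is made strict.*

*Proof.* Let $q$ have input measure $\nu$ and cost at most one. The chain rule for entropy and Pinsker's inequality give $\int|dq/d\nu-m(x)|_1^2\,d\nu\le2J_x(q)$. By Lemma A.2 and Cauchy–Schwarz,
$$|F(q)-m(x)|_1\le CJ_x(q)^{1/2}.$$
For a pattern in (12), the left side is at least $\gamma$. Hence $I>0$.

Now suppose that $m_j(x)>0$ and $J_x(q)<\infty$. Form $q'$ by changing every label in a large ball to $j$. This preserves $\nu$ and keeps the cost finite. As the ball grows, $F(q')\to e_j$.

Assumption 3 provides a site with $m_j(x)>0$ for some $j\ne y$. Applying the construction to $q=\lambda_x$ shows that $I<\infty$.

Finally, let $q$ be admissible in (12), and let $j\ne y$ maximise $F_j(q)$. The coordinates of $F(q)$ sum to one, so $F_j(q)>0$. Hence $q_j\ne0$ and $m_j(x)>0$. Choose $q'$ as above with $F_j(q')>F_y(q')$. For fixed $\nu$ the map $F$ is linear, so $(1-\theta)q+\theta q'$ makes a strict error for every $\theta\in(0,1]$. By convexity, its cost is at most $J_x(q)+\theta J_x(q')$. Let $\theta\to0$. ∎

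**Large Deviations.** Suppose that $h\to0$, $k\to\infty$, and $x_n\to x$ within one cell, with $\operatorname{dist}(x_n,\Sigma)/h\to\infty$. For continuous compactly supported $\varphi$, independence gives
$$\frac1k\log\mathbb E\exp\Big(k\int\varphi\,dq_{x_n,h}\Big)\to\int(e^\varphi-1)\,d\lambda_x.$$
The limit is finite and smooth on every finite-dimensional space of test functions. By the projective Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Corollary 4.6.11), $q_{x_n,h}$ satisfies a large deviation principle with speed $k$. Its good rate function is the Legendre transform of this limit, which is $J_x$.

*Proof of Fact 2.* Fix $I'<I$. Choose $\Lambda$ so that the sample is w.h.p. regular at scale $h=h(t_n)$. Let $\mathcal E(x,\beta)$ be the event that it is regular and
$$f_{t_n,y(x)}(x)-\max_{j\ne y(x)}f_{t_n,j}(x)\le\beta.$$
We claim that for some $L\ge L_0$ and $\beta>0$, and all large $n$,
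$$\sup_{\operatorname{dist}(x,\Sigma)\ge Lh}\mathbb P\big(\mathcal E(x,\beta)\big)\le e^{-kI'}. \tag{13}$$

Suppose not. Along a subsequence there are then violating events $\mathcal E(x_n,\beta_n)$ with $\beta_n\to0$ and $\operatorname{dist}(x_n,\Sigma)/h\to\infty$. We may assume that $x_n\to x$ within one cell. Let $\mathcal F_N$ be the closure of the set of patterns $q_{x_n,h}$ that occur on these events for $n\ge N$.

By Lemma A.2, every $q\in\bigcap_N\mathcal F_N$ has $F_y(q)\le\max_{j\ne y}F_j(q)$, and so $J_x(q)\ge I$. The rate function is good, so $\inf_{\mathcal F_N}J_x>I'$ for some $N$. The large deviation upper bound for $\mathcal F_N$ gives a contradiction. This proves (13).

Here $k=(a^{-d/(d+1)}+o(1))\log n/(dI)$ with $a<1$. For $I'$ close to $I$, the bound in (13) is at most $n^{-1/d}=o(h_*)$. Integrate over $x$, apply Markov's inequality, and use (2). ∎

### A.5 Fact 3: Overfitting

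The first lemma covers times comparable to $t_*$. The second covers all later times, when the sample need not be regular at scale $h$.

**Lemma A.4.** *Let $q$ have finite cost at a site $x$. Let $\beta>0$, $0<a_1<a_2$ and $a_2J_x(q)<b<1$. W.h.p., for all $t$ with $a_1\log n\le k\le a_2\log n$, the points $x'$ of that cell with $|f_t(x')-F(q)|\le\beta$ have volume at least $n^{-b}$.*

*Proof.* By Lemma A.2, there is a neighbourhood $U$ of $q$ such that $q_{x',h}\in U$ implies the required inequality, for regular samples and small $h$.

Dilation of patterns is jointly continuous. So there are $\sigma>0$ and a smaller open neighbourhood $U'$ such that $q_{x',h_1}\in U'$ implies $q_{x',h}\in U$ for all $h\in[h_1,(1+\sigma)h_1]$. A fixed number of these intervals covers the given range. It suffices to treat one scale $h_1$, with $nh_1^d=a\log n$ and $a\in[a_1,a_2]$.

We may take $U'$ to depend only on the pattern in a ball $B(0,L)$. The cost of $q$ on that ball is continuous as the site moves near $x$ within its cell. Outside the ball we may replace $q$ by $\lambda_{x'}$, at no cost.

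Fix $b'\in(a_2J_x(q),b)$. The large deviation lower bound gives $\mathbb P(q_{x',h_1}\in U')\ge2n^{-b'}$ for large $n$ and all $x'$ in some small closed ball $O$ inside the cell. The bound is uniform because the principle holds along every convergent sequence in $O$.

Let $\mathcal E_{x'}$ be the event that $q_{x',h_1}\in U'$ and that $B(x',Lh_1)$ contains at most $C\log n$ inputs. For large $C$, $\mathbb P(\mathcal E_{x'})\ge n^{-b'}$.

Consider two disjoint such balls, with probabilities $\pi_1,\pi_2=O(\log n/n)$. For counts $i,j\le C\log n$, the joint probability divided by the product of the marginal probabilities is at most
$$(1-\pi_1)^{-j}(1-\pi_2)^{-i}=1+o(1).$$
Given the counts, the two configurations are independent. So $V=\int_O\mathbf 1_{\mathcal E_{x'}}\,dx'$ satisfies
$$\mathbb EV^2\le(1+o(1))(\mathbb EV)^2+Ch_1^d\,\mathbb EV.$$
Since $h_1^d=o(n^{-b'})$, we get $V/\mathbb EV\to1$ in probability. Hence w.h.p. $V\ge n^{-b}$. ∎

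**Lemma A.5.** *There is $\delta>0$ such that w.h.p. $R(t)\ge n^{-1/(2d)}$ for all $t\ge t_0:=(\delta r_n)^{-(d+1)}$.*

*Proof.* Choose a ball inside one cell, with clean label $y$, on which $m_j$ is bounded away from zero for some $j\ne y$. Keeping these two labels fixed, put
$$u_t=f_{t,j}-f_{t,y},\qquad Z_i=\mathbf 1\{\widetilde Y_i=j\}-\mathbf 1\{\widetilde Y_i=y\},\qquad\bar m=m_j-m_y,\qquad\xi_i=Z_i-\bar m(X_i).$$
In Euclidean norms and inner products, identify a function with its vector of sample values. Let $\Pi_t=e^{-t\mathbf K/n}$, where $\mathbf K$ is the Gram matrix. The sample vector of $u_t$ is $Z-\Pi_tZ$. For $v\in\mathcal H$ we have $v^\top\mathbf K^{-1}v\le\|v\|_{\mathcal H}^2$, and hence
$$|\Pi_tv|\le\sqrt n\,t^{-1/2}\|v\|_{\mathcal H},\qquad|\partial_t\Pi_tv|\le\sqrt n\,t^{-3/2}\|v\|_{\mathcal H}. \tag{14}$$

*Step 1: the signal has been fitted.* Mollify $\bar m$ at scale $r_n^{1/2}$. The mean squared approximation error is $O(r_n^{\alpha/2})$, and the mollified function has squared $\mathcal H$-norm $O(r_n^{-s})$. Put $b=\alpha/(3d)$. By (14) and $\|\Pi_t\|\le1$, for every fixed $\delta$, w.h.p.
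$$\sup_{t\ge t_0}|\Pi_t\bar m|^2\le n^{1-b}. \tag{15}$$
Fix $a>0$ with $2a<b$ and $(2+3d)a<1/(2d)$.

*Step 2: many small balls are entirely mislabelled.* Let $r=\theta r_n$ and $k_0=nr^d=\theta^d\log n$. Pack the chosen ball with order $r^{-d}$ disjoint balls $B$ of radius $r$. Call $B$ *typical* if it contains at most $Ck_0$ inputs and the concentric ball of half the radius contains at least $k_0/C$. For a suitable $C$ independent of $\theta$, w.h.p. at least half the balls are typical.

Condition on the inputs. Call a typical ball *flipped* if all its labels equal $j$. These events are independent, and each has probability at least $n^{-a}$ once $\theta$ is small. Fix such a $\theta$. W.h.p. the number of flipped balls is at least half its conditional mean, which is at least $n^{1-a-o(1)}$.

*Step 3: the network follows these labels.* Let $0\le v_B\le1$ be a bump supported in $B$ and equal to one on its inner half, with $\|v_B\|_{\mathcal H}^2\le C/r$. Then
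$$n\|v_B\|_{\mathcal H}^2/t_0\le\varepsilon^2k_0,\qquad\varepsilon^2=C(\delta/\theta)^{d+1}.$$
Splitting $\xi$ into its parts inside and outside $B$,
$$\langle v_B,u_t\rangle=\langle v_B,Z\rangle-\langle\Pi_tv_B,\xi^{\rm in}\rangle-\langle\Pi_tv_B,\xi^{\rm out}\rangle-\langle v_B,\Pi_t\bar m\rangle.$$
On a flipped ball, the first term equals $\sum_iv_B(X_i)\ge k_0/C$. By (14), the second has absolute value at most $C\varepsilon k_0$. For the third,
$$\mathbb E\sup_{t\ge t_0}|\langle\Pi_tv_B,\xi^{\rm out}\rangle|\le\int_{t_0}^\infty|\partial_t\Pi_tv_B|\,dt\le2\varepsilon\sqrt{k_0}.$$
This supremum is independent of the labels in $B$, and it exceeds $\varepsilon k_0$ with probability $o(1)$. By Markov's inequality, w.h.p. at least $n^{1-2a}$ flipped balls have supremum at most $\varepsilon k_0$.

By (15) and Cauchy–Schwarz, at any given time the fourth term exceeds $\varepsilon k_0$ in absolute value on at most $n^{1-b}$ typical balls.

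Now choose $\delta$ so that $\varepsilon$ is small. W.h.p., at every $t\ge t_0$, at least $n^{1-2a}/2$ balls satisfy $\langle v_B,u_t\rangle\ge\frac12\sum_iv_B(X_i)$. Each of them contains an input with $u_t(X_i)\ge1/2$.

*Step 4: the errors have volume.* The norm $\|u_t\|_{\mathcal H}$ is at most that of any interpolant of $Z$. Let $\rho_i$ be the distance from $X_i$ to its nearest neighbour, capped at $r_0$. Interpolate using disjoint bumps of radii $\rho_i/3$.

This interpolant has bounded $L^2$ norm. With $\sigma=\lceil s\rceil$, its squared $H^\sigma$ norm is at most $C\sum_i\rho_i^{d-2\sigma}$. We have $0<2\sigma-d\le d$ and $\mathbb P(\rho_i\le\rho)\le Cn\rho^d$. Also, w.h.p. $\min_i\rho_i\ge n^{-3/d}$. Truncating at this level and taking expectations bounds the sum by $n^{2\sigma/d+o(1)}$ w.h.p. Sobolev interpolation then gives
$$\sup_t\|u_t\|_{\mathcal H}^2\le n^{2s/d+o(1)}.$$

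The empirical $L^2$ norm of $u_t$ is at most one. By (5) at scale $r$, $\sup_t\|u_t\|_r^2\le n^{o(1)}$. Then (4) gives
$$\sum_Br[u_t]^2_{C^{1/2}(B)}\le n^{1+o(1)}.$$
So at most $n^{1-3a+o(1)}$ balls have $r[u_t]_{C^{1/2}(B)}^2>n^{3a}$.

In each remaining ball from Step 3, $u_t\ge1/4$ within distance $rn^{-3a}/16$ of the selected input. By (2), these points are misclassified. Therefore
$$R(t)\ge C^{-1}n^{1-2a}r^dn^{-3ad}\ge n^{-1/(2d)}.\qquad∎$$

*Proof of Fact 3.* If $t\ge(1+\varepsilon)t_*$, then $k\le a_2\log n$ for a constant $a_2$ with $a_2I<1/d$. Lemma A.3 provides a pattern $q$ that makes a strict error and has $a_2J_x(q)<b'<1/d$ for some $b'$. Apply Lemma A.4 with $\beta$ small compared with the margin of this error. Together with (2), it gives $R(t)\ge C^{-1}n^{-b'}$ whenever $h\ge\delta r_n$. Lemma A.5 covers $h\le\delta r_n$. Since $h_*=n^{-1/d+o(1)}$, the claim follows. ∎

### A.6 Theorems 4.1 and 4.2

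*Proof of Theorem 4.1.* Assumption 2 gives
$$\gamma R\le D\le R,\qquad\gamma(R-R_L)\le D-D_L\le R-R_L. \tag{16}$$
If $t_n/t_*\to a\in(0,1)$, then Facts 1 and 2 give
$$D(t_n)=\big(A^\eta a^{-1/(d+1)}+o_P(1)\big)h_*.$$
Let $a\uparrow1$. The infimum of $D$, over all times or over the checkpoints, is at most $(A^\eta+o_P(1))h_*$.

For finite validation, consider $\mathbf 1\{\hat y_t(X)\ne\widetilde Y\}-\mathbf 1\{y(X)\ne\widetilde Y\}$. It has mean $D(t)$ and second moment at most $R(t)\le D(t)/\gamma$. Let $\widehat D(t)$ be its validation average, which $\tau$ minimises. By Bernstein's inequality, w.h.p. every checkpoint satisfies
$$|\widehat D(t)-D(t)|\le C\sqrt{\frac{D(t)\log N_n}{n_{\rm val}}}+\frac{C\log N_n}{n_{\rm val}}=o(1)\big(D(t)+h_*\big).$$
Thus both kinds of NES time satisfy
$$D(\tau)\le(A^\eta+o_P(1))h_*. \tag{17}$$

By (16), $R(\tau)=O_P(h_*)$. Facts 1 and 3 then place $\tau$ in $[\log n,(1+\varepsilon)t_*]$ w.h.p., for each $\varepsilon>0$. In particular, $h(\tau)\ge(1-o_P(1))h_*$.

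Fact 1 gives $D_{L_0}(\tau)=(A^\eta+o_P(1))h(\tau)$. Comparing this with (17) yields
$$h(\tau)/h_*\to1,\qquad D(\tau)-D_{L_0}(\tau)=o_P(h_*).$$
Hence $\tau/t_*\to1$. By (16) and Fact 1, $R(\tau)=(A+o_P(1))h_*$. Finally, Facts 1 and 3 give $\inf_{t\ge T_0}R(t)\ge(A-o_P(1))h_*$. ∎

*Proof of Theorem 4.2.* We have $Q(t)=\int|f_t-m|^2p$. Take $h=r_n^{1/2}$ and condition on a regular set of inputs. By Lemma A.1, $f_t(x)$ has variance $O(1/k)$.

By the same lemma and (9), the bias is bounded everywhere. Outside the $\sqrt h$-neighbourhood of $\Sigma$, it is $O(h^{\alpha/2}+h^{d/4})$. That neighbourhood has volume $O(\sqrt h)$. So w.h.p. $\inf_{t\ge T_0}Q(t)\le n^{-2b}$ for some $b\in(0,1)$.

Fix $L>1$ and a finite-cost pattern $q'$ that makes a strict error at a site $x$ and has the same input measure as $\lambda_x$. The proof of Lemma A.3 constructs one. For $\theta\in(0,1)$, the pattern $q=(1-\theta)\lambda_x+\theta q'$ has $F(q)\ne m(x)$ and cost $O(\theta)$.

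Take $\theta$ small and apply Lemma A.4. Its proof allows the points $x'$ to be taken arbitrarily close to $x$. This gives, w.h.p.,
$$Q(t)\ge C^{-1}n^{-b}\qquad\text{whenever }h\in[h_*/2,Lh_*].$$
Hence w.h.p. $h(\tau')$ lies outside this interval. Facts 1 and 3 then give $R(\tau')\ge(AL-o_P(1))h_*$. Since $L$ is arbitrary, Theorem 4.1 completes the proof. ∎
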